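# From Parameters to Counts: A Short Proof of the GLANCE Guarantees, with Necessary Corrections

Claude

*Autonomous unpublished manuscript*

## Abstract

GLANCE (Yang, Kuang and Li, 2026) models events as choices among $M$ options by a mixture of sparsely gated logit classes. Its generalization theorem was derived in six steps that propagate Lipschitz constants through the architecture. We show that for the shared embedding under which the theorem is stated, **a variance identity and the Cauchy–Schwarz inequality** suffice. They bound the Rademacher complexity on $N$ events by $\sqrt{M/N}$, with no constraint on the parameters. One concentration inequality then bounds the log-loss gap at the same rate, up to logarithms of the confidence level and of the smallest predicted probability. This yields the published bounds under two provisos that the original proof also uses: probabilities are bounded below, and the bound on the projection norms is not close to zero. We show that neither proviso can be dropped. Separately, we treat event-level covariates. The published rate survives with at most $M$ covariates and can fail with more. For given features of any dimension, it holds with a corrected exponential factor.

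## 1 INTRODUCTION

Latent-class choice models describe a population as a mixture of decision rules, which raises the question of what additional classes cost statistically. Yang, Kuang and Li (2026), henceforth YKL, study this question for their GLANCE model. Their Theorem 2, which we take as the main result, states that the Rademacher complexity and the log-loss generalization gap are both

$$\tilde{\mathcal O}\left(\frac{M e^{C_U}C_W}{\delta\sqrt N}\right),\tag{1}$$

whatever the number of classes. Here $C_U$ and $C_W$ bound the utility and projection parameters, and $\delta\le1$ separates the gate from softmax. The published argument uses symmetrization, a reduction to one class, Lipschitz estimates for three layers, and two vector contractions.

We replace it with **an argument about counts**. Under a shared embedding, every event receives the same prediction $P$. The Rademacher sum is then the inner product of $P$ with an average of sign vectors. The generalization gap is the inner product of $\log P$ with the error of the empirical frequencies. In both cases the random factor contains no parameter, so the supremum over parameters disappears under Cauchy–Schwarz.

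We make three contributions. *(i)* We prove (1) for the shared, possibly learned, embedding in a few lines, provided $C_W\ge1$ and, for the log-loss, the predicted probabilities are bounded below. *(ii)* We show that the printed theorem is false if either proviso is simply omitted. *(iii)* Under the same provisos, we extend (1) to at most $M$ event-level covariates, and give a corrected bound for given features of any dimension. The proof of *(i)* does not use this extension.

## 2 RELATED WORK

**Guarantees for Choice and Gated Models.** Aouad and Désir (2022) bound the generalization error of neural mixtures of logits independently of the mixture size. Wang, Gao and Li study statistical guarantees for neural mixed logit models. YKL's model adds an entmax gate (Peters et al., 2019; Correia et al., 2019), and theirs is the only earlier argument for (1) that we know. Fan and Tan (2026) treat sparse attention with input-independent supports. Ghosh et al. (2026) treat input-dependent routing by covering the parameter space, with rates that grow with the number of experts.

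**Averages of Random Vectors.** Approximating a mixture by sampling its components is Maurey's method (Pisier, 1981), used for neural networks by Barron (1993) and for GLANCE by YKL. The same variance computation, followed by McDiarmid's inequality, is a standard way to control empirical frequencies (Berend and Kontorovich, 2012; Waggoner, 2015).

**Our Position.** These tools are classical. Our observation is that they settle the shared-embedding theorem with no analysis of the gate. We include the approximation theorem because it follows from the same lemma, and we claim no novelty for that proof. The covariate extension uses a standard net argument and, like YKL, the reduction to one class and the inequality of Maurer (2016).

## 3 BACKGROUND

### 3.1 The GLANCE Model

Let $M\ge2$ and let $X\in\mathbb R^{M\times d}$ embed the options. A class has parameters $\phi=(A,\beta,\alpha)$, where $A=W_qW_k^\top$ and $\alpha\in(1,2]$. For an entrywise 1-Lipschitz activation $\sigma$, put

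$$E=XAX^\top,\qquad z=\sigma(E)\mathbf 1,\qquad U=X\beta,$$

$$g_m=[(\alpha-1)z_m-\tau]_+^{1/(\alpha-1)},\qquad f_m(X;\phi)=\frac{g_me^{U_m}}{\sum_l g_le^{U_l}},$$

where $\tau$ makes $g$ sum to one. In the *feature-free* variant, $U$ is itself a parameter. A model $\boldsymbol\theta$ with $H$ classes predicts $P=\sum_h\pi^hf(X;\phi^h)$, a point of the simplex $\Delta_M$.

### 3.2 Complexity and Loss

The events are i.i.d. one-hot vectors $y_1,\dots,y_N$, and $P_i$ is the prediction for event $i$. Following YKL's Appendix B.3, the complexity of a parameter set $\mathcal W$ and the empirical loss are

$$\mathfrak R_N=\mathbb E\sup_{\boldsymbol\theta\in\mathcal W}\frac1N\sum_i\langle\boldsymbol\epsilon_i,P_i\rangle,\qquad \hat{\mathcal L}(\boldsymbol\theta)=-\frac1N\sum_i\langle y_i,\log P_i\rangle,$$

with $\boldsymbol\epsilon_i$ independent and uniform on $\{\pm1\}^M$. The population loss is $\mathcal L_*=\mathbb E\hat{\mathcal L}$.

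YKL state their Theorem 2 for a *shared embedding*, and their Section 4.3 sets $P_i=P$ for all $i$. They also allow covariates to be appended to $X$, and their appendix indexes the scores by event. We cover that setting by giving event $i$ its own matrix $X_i$.

## 4 THEORETICAL ANALYSIS

### 4.1 Approximation Error

Fix $X_1,\dots,X_N$, equal or not. Let $q_i^*=\mathbb E_{\phi\sim\mu}f(X_i;\phi)$ for an arbitrary distribution $\mu$ of class parameters.

**Theorem 1** (Universal Approximation)**.** *For every $H\ge1$, some $H$-class model satisfies*

$$\frac1N\sum_i\|P_i-q_i^*\|_2^2\le\frac1H.$$

*In particular, for $0<\epsilon\le2$, error at most $\epsilon$ is attained with $H\le2/\epsilon$.*

For $\epsilon>2$, one class suffices. The proof is in Appendix A.2.

### 4.2 Generalization Error

**Assumptions.** The embedding is shared and may be learned. No norm is constrained, $H$ is arbitrary, and either form of utility is allowed. Let $q^*=\mathbb Ey_1$ and $\rho(\boldsymbol\theta)=\min\{P_m:q_m^*>0\}$. Then $\rho(\boldsymbol\theta)>0$ exactly when the population loss is finite.

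**Theorem 2** (Generalization Bound)**.** *For a shared embedding,*

$$\mathfrak R_N\le\sqrt{M/N}.$$

*For $\eta\in(0,1)$, with probability at least $1-\eta$, every $\boldsymbol\theta$ with finite population loss satisfies*

$$|\mathcal L_*(\boldsymbol\theta)-\hat{\mathcal L}(\boldsymbol\theta)|\le\sqrt{\frac MN}\left(1+\sqrt{\log\frac1\eta}\right)\log\frac1{\rho(\boldsymbol\theta)}.$$

The proof is in Appendix A.3. Since $e^{C_U}/\delta\ge1$, the theorem gives (1), with $\sqrt M$ in place of $M$, under two provisos.

1. **$C_W$ is bounded away from zero**, say $C_W\ge1$. YKL use this in their Step 5, where additive constants are absorbed into $C_W$.
2. **For the log-loss, probabilities are bounded below.** YKL use this in their Step 1 and absorb the resulting constant. They present it as a consequence of their assumptions, but a sparse gate can output zero. In Theorem 2, even a floor of $N^{-c}$ costs only a factor $c\log N$.

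Appendix A.5 shows that the printed statement fails without them.

### 4.3 Extension to Event-Level Covariates

**Assumptions.** Let $X_i=[X,F_i]$, where $X$ is shared and $F_i\in\mathbb R^{M\times p}$ is observed. The pairs $(F_i,y_i)$ are i.i.d. For all models in $\mathcal W$, all classes and all possible covariates, assume

$$\|X_i\|_F\le C_X,\qquad\|A\|_F\le C_W,\qquad\|\beta\|_2\le C_U.$$

Let $R$ bound the utility range $\max_mU_m-\min_mU_m$. The value $R=2C_XC_U$ is always valid. Put $\Lambda=\log\big(15MN(1+C_X)^4(1+C_W+C_U)\big)$.

**Theorem 3** (Covariates)**.** *Under these assumptions, $\mathfrak R_N\le K$ in each of the following cases.*

*(a) The embedding $X$ is learned or given, and*
$$K=\frac1N+2(M+p)\sqrt{\frac{R+\Lambda}N}.$$

*(b) The embedding $X$ is given, and*
$$K=\frac{10e^R\,(MC_X^2C_W+M+C_XC_U)}{\sqrt N}.$$

*Fix $\rho,\eta\in(0,1)$. In either case, with probability at least $1-\eta$, every $\boldsymbol\theta\in\mathcal W$ whose predicted probabilities are always at least $\rho$ satisfies*

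$$\mathcal L_*(\boldsymbol\theta)-\hat{\mathcal L}(\boldsymbol\theta)\le\frac{2K}\rho+\log\frac1\rho\sqrt{\frac{\log(1/\eta)}{2N}}.$$

Take $C_W\ge1$ and, as YKL do, absorb $C_X$ and the Lipschitz constant $1/\rho$ of the loss. Part (a) then gives (1) whenever $p\le M$, which includes their regime $d\ll M$. Part (b) gives order $Me^R(C_W+C_U)/\sqrt N$ in every dimension. There $e^R$ cannot be replaced by $e^{C_U}$, even if all utilities lie in $[-C_U,C_U]$ (Appendix A.5).

**Summary.** None of these generalization bounds depends on $H$ or $\delta$. The architecture matters only when predictions vary between events.

## 5 CONCLUSION

With a shared embedding, the approximation and generalization guarantees for GLANCE both come from the variance of an average of vectors in the unit ball. The log-loss guarantee also depends on the smallest predicted probability, which sparse gating does not keep positive.

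## References

Aouad, A. and Désir, A. (2022). Representing random utility choice models with neural networks. arXiv:2207.12877.

Barron, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory*, 39(3):930–945.

Berend, D. and Kontorovich, A. (2012). On the convergence of the empirical distribution. arXiv:1205.6711.

Correia, G. M., Niculae, V., and Martins, A. F. T. (2019). Adaptively sparse transformers. *EMNLP-IJCNLP*.

Fan, Z. and Tan, Z. (2026). On the trade-off between information loss and generalization in sparse attention. arXiv:2610.04424.

Ghosh, S., Nguyen, H., and Rinaldo, A. (2026). Sparsity saves compute, not samples: Oracle inequalities for dense and sparse mixture of experts. arXiv:2610.15039.

Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. *ALT*. arXiv:1605.00251.

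McDiarmid, C. (1989). On the method of bounded differences. *Surveys in Combinatorics*, 148–188.

Mohri, M., Rostamizadeh, A., and Talwalkar, A. (2018). *Foundations of Machine Learning*, 2nd edition. MIT Press.

Peters, B., Niculae, V., and Martins, A. F. T. (2019). Sparse sequence-to-sequence models. *ACL*.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*.

Waggoner, B. (2015). $\ell_p$ testing and learning of discrete distributions. *ITCS*. arXiv:1412.2314.

Wang, Z., Gao, R., and Li, S. Neural-network mixed logit choice model: Statistical and optimality guarantees. Working paper.

Yang, C., Kuang, Y., and Li, S. (2026). From counts to preferences: Preference-driven models for spatio-temporal event data. *AISTATS*, PMLR 300.

## Appendix Overview

Sections A.1–A.3 contain the whole proof of Theorems 1 and 2. Section A.4 proves the extension, Section A.5 gives the counterexamples, and Section B lists the limitations.

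## A Proofs for Theoretical Results

### A.1 Preliminaries

Every $P\in\Delta_M$ has $\|P\|_2\le1$.

**Lemma 1.** *The average $\bar V$ of $n$ i.i.d. vectors in a Euclidean unit ball satisfies $\mathbb E\|\bar V-\mathbb EV_1\|_2^2\le1/n$.*

*Proof.* The cross terms vanish by independence, leaving $(\mathbb E\|V_1\|_2^2-\|\mathbb EV_1\|_2^2)/n$. □

We also use the inequality of McDiarmid (1989). If changing any one of $N$ independent arguments changes $Z$ by at most $c$, then $\Pr(Z>\mathbb EZ+t)\le e^{-2t^2/(Nc^2)}$.

### A.2 Proof of Theorem 1 (Universal Approximation)

Draw $\phi^1,\dots,\phi^H$ independently from $\mu$ and weight them equally. Lemma 1, applied to $V_h=N^{-1/2}(f(X_i;\phi^h))_{i\le N}$, bounds the expected error by $1/H$. Some draw therefore has error at most $1/H$. For $\epsilon\le2$, take $H=\lfloor2/\epsilon\rfloor\ge1/\epsilon$. □

YKL allow a latent draw to be a mixture itself. Drawing one of its classes according to its weights reduces that case to ours.

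### A.3 Proof of Theorem 2 (Generalization Bound)

**Complexity.** Let $\bar{\boldsymbol\epsilon}=\frac1N\sum_i\boldsymbol\epsilon_i$. By Cauchy–Schwarz and Lemma 1 for the vectors $\boldsymbol\epsilon_i/\sqrt M$,

$$\mathfrak R_N=\mathbb E\sup_{\boldsymbol\theta}\langle\bar{\boldsymbol\epsilon},P\rangle\le\mathbb E\|\bar{\boldsymbol\epsilon}\|_2\le\sqrt{M/N}.$$

**Log-loss.** Let $\bar y=\frac1N\sum_iy_i$ and $Z=\|\bar y-q^*\|_2$. Almost surely, no option with $q_m^*=0$ is observed. By Cauchy–Schwarz, for all $\boldsymbol\theta$ with $\rho(\boldsymbol\theta)>0$,

$$|\mathcal L_*-\hat{\mathcal L}|=\Big|\sum_{m:\,q_m^*>0}(\bar y_m-q_m^*)\log P_m\Big|\le Z\sqrt M\log\frac1{\rho(\boldsymbol\theta)}.$$

Lemma 1 gives $\mathbb EZ\le1/\sqrt N$, and changing one event changes $Z$ by at most $\sqrt2/N$. By McDiarmid's inequality, $Z\le(1+\sqrt{\log(1/\eta)})/\sqrt N$ with probability at least $1-\eta$. □

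### A.4 Proof of Theorem 3 (Covariates)

We use three general facts, in which all $\xi$'s are independent uniform signs. The first and third are in Mohri et al. (2018), and the second is Theorem 3 of Maurer (2016).

- **Finite classes (Massart).** For finite $\mathcal A\subset[-1,1]^N$, $\mathbb E\max_{a\in\mathcal A}\sum_i\xi_ia_i\le\sqrt{2N\log|\mathcal A|}$.
- **Vector contraction.** If $|h_i(s)-h_i(s')|\le L\|\Phi_i(s)-\Phi_i(s')\|_2$ on a countable set, then $\mathbb E\sup_s\sum_i\xi_ih_i(s)\le\sqrt2L\,\mathbb E\sup_s\sum_{i,j}\xi_{ij}\Phi_i(s)_j$.
- **Uniform convergence.** Suppose a class of real functions $h$ has $\mathbb E_\xi\sup_h\frac1N\sum_i\xi_ih(x_i)\le K$ on every sample, and $\ell$ is $L$-Lipschitz with values in $[0,c]$. With probability at least $1-\eta$ over an i.i.d. sample, the mean of every $\ell\circ h$ exceeds its sample mean by at most $2LK+c\sqrt{\log(1/\eta)/(2N)}$.

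The model enters through one estimate. Correia et al. (2019) computed the derivative of entmax in $\alpha$. We instead compare thresholds, which avoids differentiating the normalization.

**Lemma 2.** *Regard $f$ as a function of $\Phi=(ME,M(\alpha-1),U)$. For $\alpha,\alpha'\in(1,2]$ and utilities of range at most $R$,*

$$\|f-f'\|_1\le7e^R\|\Phi-\Phi'\|_2.$$

*Proof.* Put $a=\alpha-1$ and $\psi_a(t)=(1-at_+)_+^{1/a}$. Since $g_m\le1$, we have $g_m=\psi_a(s-z_m)$ with $s=(1+\tau)/a$.

The function $\psi_a(t)$ is nonincreasing and 1-Lipschitz in $t$. It is also 1-Lipschitz in $a\in(0,1]$: it is continuous, and where it equals $e^{-\lambda}\in(0,1)$,

$$|\partial_a\psi_a(t)|=e^{-\lambda}\,\frac{e^{a\lambda}-1-a\lambda}{a^2}=e^{-\lambda}\sum_{j\ge2}\frac{a^{j-2}\lambda^j}{j!}\le1.$$

By symmetry, assume $s\ge s'$. Then

$$g_m\le\psi_a(s'-z_m)\le g_m'+|z_m-z_m'|+|a-a'|.$$

Both gates sum to one, and $\|z-z'\|_1\le\sum_{m,l}|E_{ml}-E'_{ml}|\le M\|E-E'\|_F$. Hence

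$$\|g-g'\|_1=2\sum_m(g_m-g_m')_+\le2M\|E-E'\|_F+2M|a-a'|.$$

Let $w_m=g_me^{U_m-\max U}$. Then $f=w/\|w\|_1$ and $\|w\|_1\ge e^{-R}$. The exponential is bounded by 1 and 1-Lipschitz on $(-\infty,0]$, so

$$\|f-f'\|_1\le\frac{2\|w-w'\|_1}{\|w\|_1}\le2e^R\big(\|g-g'\|_1+2\|U-U'\|_\infty\big)\le4\sqrt3\,e^R\|\Phi-\Phi'\|_2.\qquad\square$$

**Step 1: Reduction.** It suffices to prove, for all fixed $v_i\in[-1,1]^M$, that

$$\mathbb E\sup_{\boldsymbol\theta}\frac1N\sum_i\xi_i\langle v_i,P_i\rangle\le K.\tag{2}$$

Indeed, $(\xi_i\boldsymbol\epsilon_i)_i$ has the law of $(\boldsymbol\epsilon_i)_i$, so conditioning on $v_i=\boldsymbol\epsilon_i$ gives $\mathfrak R_N\le K$. Uniform convergence with $v_i=y_i$ and $\ell(t)=-\log\max(t,\rho)$ on $[0,1]$ gives the loss bound. A mixture's sum in (2) is at most that of its best class, so we may take $H=1$.

**Step 2: Part (a).** Set $k=M+p$ and $\kappa=1+C_X$. Factor $X_i=D_iT$ with $D_i=[I_M,F_i]$ and $T=\operatorname{diag}(X,I_p)$. Both factors have operator norm at most $\kappa$. The predictions depend on the parameters only through

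$$\omega=(TAT^\top,\,T\beta,\,\alpha-1).$$

This vector has $k^2+k+1\le2k^2$ coordinates and norm at most $r=\kappa^2(1+C_W+C_U)$. By Lemma 2, each $\langle v_i,P_i\rangle$ is $L$-Lipschitz in $\omega$, with $L=7M\kappa^2e^R$.

Take a maximal $1/(LN)$-separated set of admissible $\omega$. By comparison of volumes, it has at most $(1+2rLN)^{2k^2}\le e^{2k^2(R+\Lambda)}$ points. Restricting the supremum in (2) to this set costs at most $1/N$. The finite-class bound now gives (a).

**Step 3: Part (b).** By continuity, we may restrict to a countable dense set of parameters. By Lemma 2 and vector contraction, the left side of (2) is at most

$$\frac{7\sqrt2\,e^R}N\,\mathbb E\left[MC_W\Big\|\sum_iX_i^\top\Xi_iX_i\Big\|_F+M\Big|\sum_i\xi_i\Big|+C_U\Big\|\sum_iX_i^\top\zeta_i\Big\|_2\right],$$

where $\Xi_i\in\{\pm1\}^{M\times M}$ and $\zeta_i\in\{\pm1\}^M$ have independent uniform entries. The three norms have second moments $\sum_i\|X_i\|_F^4$, $N$ and $\sum_i\|X_i\|_F^2$. Jensen's inequality and $7\sqrt2<10$ give (b). □

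For feature-free utilities with $|U_m|\le C_U$, the same proof applies with $R=2C_U$. In (a), replace $T\beta$ by $(U,0)$, and $C_U$ by $\sqrt MC_U$ inside $\Lambda$. In (b), the last term becomes $C_U\|\sum_i\zeta_i\|_1$, so $MC_U$ replaces $C_XC_U$.

### A.5 Remarks on Constants and Necessary Corrections

All three examples use $M=2$, $\alpha=2$ and $\sigma=\mathrm{ReLU}$.

**On the probability floor.** The parameters $X=(1,0)^\top$, $A=1$, $\beta=0$ satisfy YKL's assumptions with $C_X=C_W=1$, and give $P=(1,0)$. Let $q^*=(1-N^{-2},N^{-2})$. With probability at least $1-1/N$, only the first option is observed. Every maximum-likelihood fit then has $P=(1,0)$, empirical loss zero and infinite population loss. Thus the log-loss claim fails without a floor, even for the fitted model.

**On small $C_W$.** With the same $X$, the choices $A=0$ and $\beta=\pm1$ give two distinct predictions $P,P'$ that are admissible for every $C_W$. Hence $\mathfrak R_N\ge\frac12\mathbb E|\langle\bar{\boldsymbol\epsilon},P-P'\rangle|>0$, whereas (1) tends to zero with $C_W$.

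**On the exponential factor.** Take orthonormal vectors $e_*,e_0,e_1,\dots,e_N$, and let $X_i$ have rows $e_*+e_0+e_i$ and $-e_*$. For $t\in\{0,N^{-1/2}\}^N$, set

$$A=e_0e_0^\top-\sum_{j=1}^Nt_je_je_j^\top,\qquad\beta=-C_Ue_*,\qquad C_U=\tfrac14\log N.$$

These parameters are admissible with $C_X=2$, $C_W=\sqrt2$ and $R=2C_U$. Event $i$ has

$$z=(1-t_i,0),\qquad g=(1-t_i/2,\;t_i/2),\qquad U=(-C_U,C_U).$$

So $P_{i2}=0$ if $t_i=0$, and $P_{i2}=1/(3-t_i)\ge1/3$ otherwise. Choose $t_i\ne0$ exactly when $\boldsymbol\epsilon_i=(-1,1)$. Since $\langle\boldsymbol\epsilon_i,P_i\rangle=\epsilon_{i1}+(\epsilon_{i2}-\epsilon_{i1})P_{i2}$, we get $\mathfrak R_N\ge1/6$ for every $N$.

Here (1) would give $\tilde{\mathcal O}(N^{-1/4})$, so it is false for covariates of unrestricted dimension. The same example rules out $e^{cR}$ in Theorem 3(b) for every $c<1$.

## B Limitations

The argument of Section A.3 needs a shared embedding, and covariates require the longer argument of Section A.4. When a learned embedding is combined with $p\gg M$ covariates, only Theorem 3(a) applies, and its bound grows with $p$. With covariates, the log-loss bound depends on $1/\rho$ rather than on its logarithm. We do not claim that the powers of $M$ are optimal.
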